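# On the Minimax Regret of Risk-Averse Contextual Bandits with Conditional Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual bandits are often deployed where a rare and costly outcome matters more than the average one. Regret guarantees are known for risk measures that minimize a strongly convex loss, such as expectiles (Farsang et al., 2022; Saux and Maillard, 2023), but the case of Conditional Value-at-Risk (CVaR) was left open. We resolve it when the conditional quantile and CVaR belong to known classes, with no assumption on densities. Following Yu and Ying (2023), we treat the threshold in the variational formula for CVaR as an additional action. At tail level $\alpha$, with $K$ actions and a finite class $\mathcal M$, we obtain cumulative squared prediction error $6\alpha^{-1}\log|\mathcal M|$ and regret $\sqrt{6KT\log|\mathcal M|/\alpha}$. When the CVaR is linear in $d$ features and the quantile has bounded norm in any Hilbert space, a polynomial-time algorithm has regret $\widetilde O(d\sqrt{T/\alpha})$. Lower bounds show that these rates are optimal up to logarithmic factors, and that regret is linear without a model for the quantile.

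**Keywords:** Contextual Bandits, Conditional Value-at-Risk, Expected Shortfall Regression, Minimax Regret

## 1 Introduction

In a contextual bandit, a decision-maker repeatedly observes a context, selects an action, and sees the cost of that action only. When contexts are patients or customers, a bad outcome for one is not offset by a good outcome for another. It is then natural to measure risk conditionally on each context and to add these risks over time, as in the expected conditional risk measures (ECRMs) of Homem-de-Mello and Pagnoncelli (2016). For this criterion, Farsang et al. (2022) gave regret bounds with general function classes, and Saux and Maillard (2023) did so with linear ones. Both need the risk to minimize a strongly convex expected loss. CVaR minimizes no expected loss on its own (Gneiting, 2011), although the pair of quantile and CVaR does (Fissler and Ziegel, 2016). Saux and Maillard formulated their model for such pairs and left CVaR to future work, and Saux (2024) posed the question again. Farsang et al. remarked that CVaR is not compatible with the reduction from bandits to regression, because it has no strongly convex loss.

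Without contexts, the minimax CVaR regret is $\sqrt{KT/\alpha}$ up to logarithms (Wang et al., 2023). Recent work treats conditional quantiles in sparse linear models (GRAB, 2026) and risk-sensitive nonparametric and kernel bandits (Dey et al., 2026). For the joint model of quantile and CVaR, the standard estimation theory uses independent data and a density that is positive at the quantile (Dimitriadis and Bayer, 2019; X. He et al., 2023). We know of no earlier regret bound for this model. The obstacle is that, without such a density, the quantile can only be learned at a slow rate.

Our starting point is an idea that Yu and Ying (2023) used to analyze natural policy gradient methods with ECRMs. They make the threshold in the formula for CVaR a part of the action, chosen before the cost is seen, and obtain a modified cost whose mean is to be minimized. We use the threshold action for a different purpose: to control the bias of a regression on the modified costs. This paper makes three contributions. First, we give a closed-form multiplicative update that predicts conditional CVaR at the fast rate, and hence a reduction from CVaR bandits to regression. Second, we give a polynomial-time algorithm for the linear problem of Saux and Maillard, which also allows a nonparametric quantile. Third, we prove lower bounds, including one showing that the quantile class costs as much as the CVaR class, although the objective does not involve it.

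## 2 Preliminaries

In round $t=1,\dots,T$, the environment selects a context $s_t\in\mathcal S$ and, for each $a\in\mathcal A$, a distribution $P_t(\cdot|a)$ on $[0,1]$. These may depend on the whole past. The learner observes $s_t$, selects $a_t$, and observes $c_t\sim P_t(\cdot|a_t)$.

**Notation.** We write $z_t=(s_t,a_t)$, $[x]_+=\max\{x,0\}$ and $\|x\|_V^2=x^{\mathsf T}Vx$. The symbol $\mathbb E_t$ denotes expectation over $c_t$ given the past, $z_t$ and $P_t$. We use Ville's inequality: a nonnegative supermartingale started at $Z_0$ ever exceeds $Z_0/\delta$ with probability at most $\delta$.

### 2.1 Conditional Value-at-Risk and the Threshold Action

Fix $\alpha\in(0,1)$. We call $q$ a *quantile* of $c$ if $\mathbb P(c>q)\le\alpha\le\mathbb P(c\ge q)$. Define the modified cost
$$\bar C(\eta,c):=\eta+\frac1\alpha[c-\eta]_+ .$$
Rockafellar and Uryasev (2002) showed that
$$\mathrm{CVaR}_\alpha[c]=\min_{\eta\in\mathbb R}\mathbb E[\bar C(\eta,c)],\tag{1}$$
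and that the minimizers are exactly the quantiles. We call $\varepsilon(\eta):=\mathbb E[\bar C(\eta,c)]-\mathrm{CVaR}_\alpha[c]$ the *excess* of $\eta$. A wrong threshold can only bias the modified cost upward. The next lemma is proved in Appendix A.

**Lemma 1.** Let $c\in[0,1]$ have CVaR $f$ and a quantile $q$.

(i) For $\eta\in[0,1]$, both $\bar C(\eta,c)$ and $\varepsilon(\eta)$ lie in $[0,1/\alpha]$. If $\eta\ge q$, then $\varepsilon(\eta)\le\eta-q$.

(ii) Projecting $\eta\in\mathbb R$ onto $[0,1]$ does not increase $\bar C(\eta,c)$.

(iii) If $Y\in[0,1/\alpha]$ has mean $f+\varepsilon$ with $\varepsilon\ge0$, then $\alpha\,\mathbb E[(Y-y)^2]\le1+\varepsilon$ for all $y\in[0,1]$.

### 2.2 Conditionally Risk-Averse Regret

We assume that there are unknown functions $f^*,q^*:\mathcal S\times\mathcal A\to[0,1]$ such that $f^*(s_t,a)$ is the CVaR of $P_t(\cdot|a)$ and $q^*(s_t,a)$ is one of its quantiles. The distributions are otherwise arbitrary. They may have atoms or gaps and may change over time. Following Farsang et al. (2022) and Saux and Maillard (2023), define
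$$\mathrm{Reg}_T:=\sum_{t=1}^T\Big(f^*(s_t,a_t)-\min_{a}f^*(s_t,a)\Big).$$

## 3 Minimax Regret of Risk-Averse Contextual Bandit Algorithms

Suppose that a threshold $\eta_t$ is played and the modified cost is passed to a least-squares learner with forecast $\widehat f_t$. The bias enters the analysis through
$$\sum_t\big(\widehat f_t(z_t)-f^*(z_t)\big)\,\varepsilon_t(\eta_t).$$
Online quantile regression only bounds $\sum_t\varepsilon_t(\eta_t)$ by order $\sqrt T$. This gives a squared error bound of order $\sqrt T$ and a regret bound of order $T^{3/4}$. Both of our algorithms instead choose the threshold to be accurate in the rounds where its bias would mislead the regression. Proofs not given in this section are in Appendix B.

### 3.1 General Function Classes with Exact Realizability

Let $\mathcal M$ be a finite set of at least two *models* $m=(f_m,q_m)$, each a pair of functions from $\mathcal S\times\mathcal A$ to $[0,1]$. Starting from $W_1(m)=1/|\mathcal M|$, set
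$$\widehat f_t(z):=\sum_mW_t(m)f_m(z),\qquad\Delta_t(m):=f_m(z_t)-\widehat f_t(z_t).$$
The *threshold policy* $\pi_t$ is the distribution that gives $q_m(z_t)$ a mass proportional to $W_t(m)[-\Delta_t(m)]_+$. Thus the threshold is proposed by the models claiming that the risk is lower than the forecast. If all these masses vanish, then $\Delta_t\equiv0$ and $\pi_t$ is not needed. After observing $c_t$, we update
$$Y_t(m):=\begin{cases}\bar C(q_m(z_t),c_t),&\Delta_t(m)\le0,\\ \mathbb E_{\eta\sim\pi_t}[\bar C(\eta,c_t)],&\Delta_t(m)>0,\end{cases}\tag{2a}$$
$$W_{t+1}(m):=W_t(m)\Big(1+\frac\alpha3\,\Delta_t(m)\big(Y_t(m)-\widehat f_t(z_t)\big)\Big).\tag{2b}$$
A model that claims a low risk must demonstrate it with its own threshold. A model that claims a high risk can accept any threshold, because of the minimum in (1).

**Lemma 2.** Each $W_t$ is a strictly positive probability vector.

When $|\mathcal A|=K$, we select actions by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020):
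$$a_t\sim p_t,\qquad p_t(a):=\Big(\nu_t+\gamma\big(\widehat f_t(s_t,a)-\min_b\widehat f_t(s_t,b)\big)\Big)^{-1},\tag{3}$$
where $\nu_t\in[1,K]$ normalizes $p_t$. The following reduction is known, and we include its proof for completeness.

**Lemma 3** (Foster and Rakhlin, 2020)**.** If the forecasts satisfy $\mathbb E\sum_{t\le T}(\widehat f_t(z_t)-f^*(z_t))^2\le\mathcal E$, then rule (3) with $\gamma=2\sqrt{KT/\mathcal E}$ has $\mathbb E[\mathrm{Reg}_T]\le\sqrt{KT\mathcal E}$.

**Theorem 1 (Fast Rate under Exact Realizability).** Suppose that $(f^*,q^*)\in\mathcal M$, and let $e_t:=f^*(z_t)-\widehat f_t(z_t)$. However the actions are chosen, update (2) satisfies:

(i) $\sum_{t\ge1}e_t^2\le\frac6\alpha\log\frac{|\mathcal M|}\delta$ with probability at least $1-\delta$;

(ii) $\mathbb E\sum_{t\ge1}e_t^2\le\frac6\alpha\log|\mathcal M|$.

If the actions follow (3), tuned as in Lemma 3, then

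(iii) $\mathbb E[\mathrm{Reg}_T]\le\sqrt{6KT\log|\mathcal M|/\alpha}$.

**Remark 1 (Expected shortfall regression).** For $n$ independent and identically distributed pairs $(z_t,c_t)$, let $\bar f:=\frac1n\sum_{t\le n}\widehat f_t$. Since $\widehat f_t$ is independent of $z_t$, Jensen's inequality gives
$$\mathbb E\|\bar f-f^*\|_{L^2}^2\le\frac{6\log|\mathcal M|}{\alpha n}.$$
The quantile need not even be identifiable. Section 4 shows that the standard estimators do not have this property.

**Remark 2 (Other risk measures).** The proof uses only the representation (1), the range of $\bar C$, and the fact that $f^*\in[0,1]$. It therefore applies to every $[0,1]$-valued risk of the form $\min_\eta\mathbb E[\bar C(\eta,c)]$ with $\bar C\in[0,b]$ and $b\ge1$. One replaces $1/\alpha$ by $b$ and takes $q^*$ to be a minimizer. Examples are the variance, mixtures of several CVaRs, and the measure $(1-\lambda)\mathbb E+\lambda\mathrm{CVaR}_\alpha$ of Yu and Ying (2023).

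**Remark 3 (Relation to prediction markets).** Update (2) can be read as a market that conserves the wealth of its bettors. Appel and Kosoy (2025) use this principle to estimate, in Hellinger distance, models that specify convex sets of distributions, solving a convex program over distributions in each round. They do not treat CVaR. The distributions with a given quantile and CVaR form a convex set, so we expect that their estimator can also be made to give the order in (i) for costs with finitely many values. Here the threshold action clears the market in closed form, for arbitrary cost distributions.

*Proof of Theorem 1.* Fix a model $m$ and write
$$\Delta=\Delta_t(m),\qquad G=\Delta\big(Y_t(m)-\widehat f_t(z_t)\big),\qquad\varepsilon=\mathbb E_t[Y_t(m)]-f^*(z_t).$$
The thresholds in (2a) are chosen before $c_t$, so $\varepsilon\ge0$ by (1). By Lemma 1,
$$|G|\le1/\alpha,\qquad\mathbb E_t[G]=\Delta(e_t+\varepsilon),\qquad\alpha\,\mathbb E_t[G^2]\le\Delta^2(1+\varepsilon).$$
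For $x\ge-1/3$ we have $(1+x)^{-1}\le1-x+\frac32x^2$. Taking $x=\alpha G/3$ gives
$$\mathbb E_t\Big[\frac{W_t(m)}{W_{t+1}(m)}\Big]\le\exp\Big(-\frac\alpha3\Gamma_t\Big),\qquad\Gamma_t:=\frac{e_t^2-(e_t-\Delta)^2}{2}+\varepsilon\Delta\Big(1-\frac\Delta2\Big).\tag{4}$$

Now take $m=(f^*,q^*)$, so that $\Delta=e_t$. If $\Delta>0$, the last term of $\Gamma_t$ is nonnegative. If $\Delta\le0$, the model uses the true quantile, so $\varepsilon=0$. In both cases $\Gamma_t\ge e_t^2/2$. Hence
$$Z_t:=\frac1{W_{t+1}(m)}\exp\Big(\frac\alpha6\sum_{i\le t}e_i^2\Big)$$
is a supermartingale with $Z_0=|\mathcal M|$. Lemma 2 gives $W_{t+1}(m)\le1$. Assertion (i) now follows from Ville's inequality, (ii) from Jensen's inequality, and (iii) from Lemma 3. ∎

### 3.2 General Function Classes with Inexact Realizability

The same update tolerates misspecification, and so extends to infinite classes.

**Theorem 2 (Fast Rate under Inexact Realizability).** Suppose that some $m\in\mathcal M$ satisfies $|f_m-f^*|\le\zeta$ and $0\le q_m-q^*\le\zeta$ everywhere. With probability at least $1-\delta$,
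$$\sum_{t\le T}e_t^2\le\frac{12}\alpha\log\frac{|\mathcal M|}\delta+17T\zeta^2 .$$
The expectation of this sum is at most $\mathcal E:=\frac{12}\alpha\log|\mathcal M|+17T\zeta^2$, and rule (3) has $\mathbb E[\mathrm{Reg}_T]\le\sqrt{KT\mathcal E}$.

**Remark 4 (Nonparametric classes).** The one-sided condition on $q_m$ is met by taking a $\zeta/2$-cover of the quantile class, adding $\zeta/2$, and truncating at 1. Suppose that both classes have sup-norm metric entropy $O(\zeta^{-p})$. Taking $\zeta=(\alpha n)^{-1/(2+p)}$ then gives the estimator of Remark 1 a squared error of $O((\alpha n)^{-2/(2+p)})$. This is the usual rate of mean regression with $\alpha n$ observations.

### 3.3 A Polynomial-Time Algorithm for Linear Models

Let $\phi(z)\in\mathbb R^d$ and $\psi(z)\in\mathcal U$ be known features of norm at most 1, where $\mathcal U$ is a Hilbert space. For known $B\ge1$ and $\zeta\ge0$, assume
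$$|f^*(z)-\langle\theta^*,\phi(z)\rangle|\le\zeta,\qquad q^*(z)=\langle u^*,\psi(z)\rangle,\qquad\|\theta^*\|,\|u^*\|\le B.\tag{5}$$
The case $\psi=\phi$ and $\zeta=0$ is the joint linear model. The action set is arbitrary, provided that the minima below are attained. For $\delta\in(0,1)$, set
$$\ell:=\log\frac3\delta,\qquad H:=d\log(3T)+\ell+5,\qquad R:=275B\ell\sqrt{H/\alpha}+\zeta\sqrt T .$$

Write $\phi_t=\phi(z_t)$ and $\psi_t=\psi(z_t)$. The action is chosen by optimistic ridge regression (Abbasi-Yadkori et al., 2011) on the modified costs:
$$V_t:=\frac H\alpha I+\sum_{i<t}\phi_i\phi_i^{\mathsf T},\qquad\theta_t:=V_t^{-1}\sum_{i<t}\phi_i\bar C(\eta_i,c_i),\tag{6a}$$
$$a_t\in\arg\min_a\Big\{\langle\theta_t,\phi(s_t,a)\rangle-R\|\phi(s_t,a)\|_{V_t^{-1}}\Big\}.\tag{6b}$$
The threshold is chosen by projected online gradient descent (Zinkevich, 2003), starting from $u_1=0$:
$$w_t:=\|\phi_t\|_{V_t^{-1}},\qquad\beta_t:=Bw_t\sqrt{\alpha/H},\qquad\tau_t:=2\beta_t/\alpha,\tag{7a}$$
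$$\xi_t:=\langle u_t,\psi_t\rangle,\qquad\eta_t:=\mathrm{Proj}_{[0,1]}(\xi_t+\tau_t),\tag{7b}$$
$$g_t:=1-\frac1\alpha\min\Big\{1,\frac{[c_t-\xi_t]_+}{\tau_t}\Big\},\qquad u_{t+1}:=\mathrm{Proj}_{\{\|u\|\le B\}}(u_t-\beta_tg_t\psi_t).\tag{7c}$$
If $w_t=0$, we set $g_t=0$.

The step size for the threshold is proportional to the uncertainty $w_t$ of the CVaR regression. Uncertainty weights are used against corruptions by J. He et al. (2022), who apply them to the regression itself. The ramp in (7c) is a convolution smoothing of the quantile loss (Fernandes et al., 2021). Together with a large ridge parameter, as in Faury et al. (2020), it reduces the dependence on the tail level from $1/\alpha$ to $1/\sqrt\alpha$.

**Theorem 3 (Regret for Linear Models).** Under (5), with probability at least $1-\delta$, updates (6)–(7) satisfy
$$\mathrm{Reg}_T\le780\,B\ell H\sqrt{T/\alpha}+4\zeta T\sqrt H .$$

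For $\zeta=0$ the regret is $\widetilde O(Bd\sqrt{T/\alpha})$, where $\widetilde O$ hides logarithmic factors. The dimension of $\mathcal U$ does not appear. Each round takes $O(d^2)$ operations per candidate action and a constant number of vector operations in $\mathcal U$. The latter amount to $O(t)$ kernel evaluations when $\mathcal U$ is given by a kernel.

**Remark 5 (Unbounded costs).** Let the costs be real-valued and satisfy (5) with $\zeta=0$. Choose $M\ge B$ such that every cost distribution has $\mathbb E[c-M]_+\le\alpha/T$. Clipping to $[-M,M]$ keeps $q^*$ a quantile, and by (1) it changes the CVaR by at most $1/T$. Rescale the costs to $[0,1]$ and replace the features by $(\phi,1)/\sqrt2$ and $(\psi,1)/\sqrt2$. Then (5) holds with $B=1$ and $\zeta=1/T$, so the original regret is $\widetilde O(Md\sqrt{T/\alpha})$. For sub-Gaussian costs, $M$ grows at most logarithmically in $T/\alpha$.

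*Proof of Theorem 3.* Let $n_t:=\bar C(\eta_t,c_t)-f^*(z_t)$ and $\varepsilon_t:=\mathbb E_t[n_t]\ge0$. The first step shows that the regression feels the excess only through a weighted sum.

**Lemma 4.** With probability at least $1-\delta/2$, for all $t\le T$,
$$\Big\|\sum_{i<t}\phi_in_i\Big\|_{V_t^{-1}}\le2\sqrt{H/\alpha}+2\sum_{i<t}w_i\varepsilon_i .$$

The second step shows that (7) keeps this sum polylogarithmic in $T$.

**Lemma 5.** With probability at least $1-\delta/2$, we have $\sum_{t\le T}w_t\varepsilon_t\le136B\ell\sqrt{H/\alpha}$.

We also use the elliptical potential bound. Since $w_t^2\le\alpha/H\le1$,
$$\sum_{t\le T}w_t^2\le2\sum_{t\le T}\log(1+w_t^2)=2\log\frac{\det V_{T+1}}{\det V_1}\le2d\log(1+T)\le2H.\tag{8}$$

Let $b_i:=f^*(z_i)-\langle\theta^*,\phi_i\rangle$. From (6a),
$$V_t(\theta_t-\theta^*)=\sum_{i<t}\phi_in_i+\sum_{i<t}\phi_ib_i-\frac H\alpha\theta^* .$$
In the norm $\|\cdot\|_{V_t^{-1}}$, the second term is at most $(\sum_{i<t}b_i^2)^{1/2}\le\zeta\sqrt T$, and the third is at most $B\sqrt{H/\alpha}$. On the events of Lemmas 4 and 5 we therefore have $\|\theta_t-\theta^*\|_{V_t}\le R$ for all $t\le T$. By (6b), every action $a$ then satisfies
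$$\langle\theta^*,\phi(s_t,a)\rangle\ge\langle\theta_t,\phi_t\rangle-Rw_t\ge\langle\theta^*,\phi_t\rangle-2Rw_t .$$
Summing and using (8) gives $\mathrm{Reg}_T\le2\zeta T+2R\sqrt{2HT}$. Substituting $R$ and using $H\ge6$ yields the claim. ∎

### 3.4 Lower Bounds

**Theorem 4 (Minimax Lower Bounds).** Let $\alpha\le1/2$. In each of the following cases, every algorithm satisfies the stated inequality in some exactly realizable environment.

(i) For every $N\ge16$ and $T\ge1$, there is a class of at most $2N$ models, with $K=2$ and only two distinct CVaR functions, for which
$$\mathbb E[\mathrm{Reg}_T]\ge\frac1{56}\min\Big\{T,\sqrt{\frac{T\log N}{\alpha}}\Big\}.$$

(ii) If $K\ge2$, $n$ divides $T$, and $\alpha T\ge nK$, there is a class with $|\mathcal M|=K^n$ for which
$$\mathbb E[\mathrm{Reg}_T]\ge\frac1{32}\sqrt{\frac{KT\log|\mathcal M|}{\alpha\log K}}.$$

(iii) If $d\ge2$ and $\alpha T\ge d^2$, there is a joint linear model with $B=1$ for which $\mathbb E[\mathrm{Reg}_T]\ge\frac{d-1}{16}\sqrt{T/\alpha}$.

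Assertions (ii) and (iii) adapt the risk-neutral arguments of Agarwal et al. (2012) and Dani et al. (2008), using rare Bernoulli costs as in Wang et al. (2023). They show that Theorem 1(iii) is optimal up to a factor $O(\sqrt{\log K})$, and that Theorem 3 is optimal in $d$, $T$ and $\alpha$ up to logarithms.

Assertion (i) has no risk-neutral counterpart. All of its complexity lies in the quantile class, and it matches Theorem 1(iii) up to a constant. By Lemma 3, the bound in Theorem 1(ii) is then also optimal up to a constant.

**Remark 6 (A quantile model is necessary).** In (i), the CVaR depends only on the action, so it is linear in two features. Taking $\log N\ge\alpha T$ gives regret at least $T/56$. Thus realizability of the risk alone, which suffices for expectiles (Farsang et al., 2022), does not give sublinear regret for CVaR.

## 4 Comparison with Standard Estimators

We compare Remark 1 analytically with two standard methods for classes $\mathcal F$ and $\mathcal Q$. The *two-step estimator* first minimizes $\sum_i\bar C(q(z_i),c_i)$ over $\mathcal Q$, and then fits the resulting modified costs by least squares over $\mathcal F$ (see X. He et al., 2023). A *joint estimator* (Fissler and Ziegel, 2016; Dimitriadis and Bayer, 2019) minimizes over $\mathcal F\times\mathcal Q$ the empirical sum of
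$$S(f,q,c)=\bar C(G(q),G(c))+\Psi(f)+\Psi'(f)\big(\bar C(q,c)-f\big).$$
Here $G$ is nondecreasing, and $\Psi$ is differentiable and strictly concave with $\Psi'>0$ on $[0,1]$.

**Proposition 1 (Slow Rate of Standard Estimators).** Let $\alpha=1/2$. There are classes with $|\mathcal F|=|\mathcal Q|=2$ and, for each sample size $n$, a realizable distribution with the following property. The two-step estimator and every fixed joint estimator have expected squared $L^2$ error $\Omega(n^{-1/2})$, while the estimator of Remark 1 has error at most $17/n$.

*Proof.* Let $z\in\{0,1\}$ with $\mathbb P(z=1)=n^{-1/2}$. Let $c$ be uniform on $\{0,1\}$ when $z=0$, and let $c=0$ when $z=1$. Then $f^*(z)=1-z$, and $q^*\equiv0$ is a quantile. Add the candidates $f'\equiv1$ and $q'\equiv1$. Remark 1 gives the bound $12\log4/n\le17/n$.

Let $N_1$ be the number of samples with $z_i=1$, and let $U:=\sum_{i:z_i=0}(2c_i-1)$. Then $N_1/\sqrt n\to1$ in probability and $U/\sqrt n$ is asymptotically standard normal.

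In the first step of the two-step method, the loss of $q^*$ exceeds that of $q'$ by $U-N_1$. In a joint method, the loss of any pair containing $q^*$ exceeds that of any pair containing $q'$ by at least $\kappa U-CN_1$. Here $\kappa=G(1)-G(0)+\Psi'(1)>0$, and $C$ depends only on $G$ and $\Psi$. So each method selects $q'$ with probability bounded away from zero as $n\to\infty$.

On that event all modified costs equal 1, and least squares selects $f'$. So does the joint method, because $\Psi(0)+\Psi'(0)>\Psi(1)$ and $N_1>0$ with probability tending to one. Finally, $\|f'-f^*\|_{L^2}^2=n^{-1/2}$. ∎

## 5 Conclusions

Treating the CVaR threshold as an action determines, up to logarithmic factors, the minimax regret of conditionally risk-averse bandits over finite classes and over linear models of bounded norm. No density is needed, but a model for the quantile is. Two questions remain. Update (2) takes time linear in $|\mathcal M|$, and we do not know whether its guarantee can be obtained from separate black-box oracles for quantile and least-squares regression. We also do not know the optimal dependence on $B$ in Theorem 3.

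## Appendix A: Omitted Proofs in Section 2

**Proof of Lemma 1.** For $\eta\in[0,1]$ we have $0\le\bar C(\eta,c)\le\eta+(1-\eta)/\alpha\le1/\alpha$. For $\eta\ge q$ we have $\bar C(\eta,c)\le\bar C(q,c)+\eta-q$. Together with (1), these give (i).

The map $\eta\mapsto\bar C(\eta,c)$ decreases on $(-\infty,0]$ and increases on $[1,\infty)$, which gives (ii).

For (iii), let $\mu=f+\varepsilon\le1+\varepsilon$. Since $Y^2\le Y/\alpha$,
$$\mathbb E[(Y-y)^2]\le\mu/\alpha-2\mu y+y^2 .$$
If $\mu\ge1$, the right side is at most $\mu/\alpha$. It is affine in $\mu$ and at most $1/\alpha$ at both $\mu=0$ and $\mu=1$, which covers $\mu\le1$. ∎

## Appendix B: Omitted Proofs in Section 3

**Proof of Lemma 2.** We use induction on $t$. The factor in (2b) is at least $2/3$, so the weights stay positive. Since $\sum_mW_t(m)\Delta_t(m)=0$,
$$D:=\sum_mW_t(m)[\Delta_t(m)]_+=\sum_mW_t(m)[-\Delta_t(m)]_+ .$$
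If $D=0$, the weights do not change. Otherwise, let $\bar Y:=\mathbb E_{\eta\sim\pi_t}[\bar C(\eta,c_t)]$. In the sum $\sum_mW_t(m)\Delta_t(m)Y_t(m)$, the models with $\Delta_t(m)>0$ contribute $D\bar Y$. By the definition of $\pi_t$, the others contribute $-D\bar Y$. Hence (2b) preserves the total weight. ∎

**Proof of Lemma 3.** Fix a round, and drop $t$ and $s_t$. Let $b$ minimize $f^*$, and let $e(a):=f^*(a)-\widehat f(a)$. By (3), $\widehat f(a)-\min\widehat f=(1/p(a)-\nu)/\gamma$. Therefore
$$\sum_ap(a)\widehat f(a)-\widehat f(b)=\frac{K-1/p(b)}\gamma .$$
By the arithmetic–geometric mean inequality,
$$\sum_a\big(p(a)-\mathbf 1\{a=b\}\big)e(a)\le\frac\gamma4\sum_ap(a)e(a)^2+\frac1\gamma\sum_a\frac{(p(a)-\mathbf 1\{a=b\})^2}{p(a)},$$
and the last sum equals $1/p(b)-1$. Adding the two displays and summing over rounds gives $\mathbb E[\mathrm{Reg}_T]\le KT/\gamma+\gamma\mathcal E/4=\sqrt{KT\mathcal E}$. ∎

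**Proof of Theorem 2.** Inequality (4) holds for every model, and we apply it to the one in the statement. Here $|e_t-\Delta|\le\zeta$. If $\Delta>0$, the last term of $\Gamma_t$ is nonnegative. If $\Delta\le0$, Lemma 1(i) gives $\varepsilon\le\zeta$, so that term is at least $-\frac32\zeta(|e_t|+\zeta)$. In both cases,
$$\Gamma_t\ge\tfrac12e_t^2-\tfrac32\zeta|e_t|-2\zeta^2\ge\tfrac14\big(e_t^2-17\zeta^2\big).$$
Thus $W_{t+1}(m)^{-1}\exp\big(\frac\alpha{12}\sum_{i\le t}(e_i^2-17\zeta^2)\big)$ is a supermartingale started at $|\mathcal M|$. We conclude as in Theorem 1. ∎

**Proof of Lemma 4.** For $\|v\|\le1$, let $y_i:=\langle v,\phi_i\rangle$ and
$$\Phi_t(v):=\sum_{i<t}\big(y_in_i-y_i^2-2|y_i|\varepsilon_i\big).$$
We have $|\alpha y_in_i|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Lemma 1(iii) therefore gives
$$\mathbb E_i[e^{\alpha y_in_i}]\le1+\alpha y_i\varepsilon_i+\alpha y_i^2(1+\varepsilon_i)\le\exp\big(\alpha(y_i^2+2|y_i|\varepsilon_i)\big).$$
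So $\exp(\alpha\Phi_t(v))$ is a supermartingale.

The unit ball has a $1/T$-net of size at most $(3T)^d$. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ we have $\alpha\Phi_t\le d\log(3T)+\ell$ on the net for all $t\le T$. On the ball, $\Phi_t$ is Lipschitz with constant $T(1/\alpha+2+2/\alpha)\le5T/\alpha$. Hence $\Phi_t\le H/\alpha$ on the whole ball.

Let $S:=\sum_{i<t}\phi_in_i$, which we may assume is nonzero, and choose
$$v:=\sqrt{H/\alpha}\;V_t^{-1}S/\|S\|_{V_t^{-1}} .$$
Then $\|v\|_{V_t}^2=H/\alpha$. This implies $\|v\|\le1$, $\sum_{i<t}y_i^2\le H/\alpha$, and $|y_i|\le\|v\|_{V_i}w_i\le\sqrt{H/\alpha}\,w_i$. The inequality $\Phi_t(v)\le H/\alpha$ now yields
$$\sqrt{H/\alpha}\,\|S\|_{V_t^{-1}}\le2H/\alpha+2\sqrt{H/\alpha}\sum_{i<t}w_i\varepsilon_i .\qquad∎$$

**Proof of Lemma 5.** Rounds with $w_t=0$ contribute nothing. Fix another round and drop the index $t$. Let $q:=q^*(z_t)$ and
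$$D:=\mathbb E_t[g]\,(\xi-q)+\tau .$$

*Part (i). Bounding the excess by $D$.* The function $h(x):=\int_0^1\bar C(x,c-\tau v)\,dv$ is convex and differentiable, with $h'(\xi)=g$. Since $\bar C$ is nondecreasing in its second argument,
$$\bar C(x+\tau,c)-\tau=\bar C(x,c-\tau)\le h(x)\le\bar C(x,c).$$
With Lemma 1(ii), this gives
$$g\,(\xi-q)\ge h(\xi)-h(q)\ge\bar C(\eta,c)-\tau-\bar C(q,c).$$
Taking expectations shows that $D\ge\varepsilon\ge0$.

*Part (ii). Bounding the second moment of $g$.* Let $r:=\min\{1,[c-\xi]_+/\tau\}$ and $p:=\mathbb E_t[r]$. If $p\le2\alpha$, then $\mathbb E_t[r^2]\le2\alpha$.

If $p>2\alpha$, then $\xi<q$, since otherwise $p\le\mathbb P(c>q)\le\alpha$. On the event $\{c\le q\}$ we have $r\le(q-\xi)/\tau$, so $\mathbb E_t[r^2]\le\alpha+p(q-\xi)/\tau$. Moreover,
$$D\ge(p/\alpha-1)(q-\xi)\ge p(q-\xi)/(2\alpha).$$

In both cases $\mathbb E_t[r^2]\le2\alpha+2\alpha D/\tau$. Using $g^2\le1+r^2/\alpha^2$ and $\beta=\alpha\tau/2$, we obtain
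$$\beta\,\mathbb E_t[g^2]\le D+\tfrac32\tau .\tag{9}$$

*Part (iii). Summing over rounds.* Let $X:=2\beta g(\xi-q)-\beta^2g^2$. Projection is nonexpansive, so $\|u_{t+1}-u^*\|^2\le\|u_t-u^*\|^2-X_t$. Hence $\sum_{t\le T}X_t\le B^2$ on every sample path.

We have $|\xi-q|\le2B$ and $\beta|g|\le\beta/\alpha\le B/H\le B$. Thus $|X|\le5B\beta|g|\le5B^2$. By (9),
$$\mathbb E_t[X]\ge\beta D-\tfrac72\beta\tau,\qquad\mathbb E_t[X^2]\le25B^2\beta\big(D+\tfrac32\tau\big).$$
Let $\lambda:=1/(50B^2)$, so that $|\lambda X|\le1$. By Part (i),
$$\mathbb E_t[e^{-\lambda X}]\le\exp\big(-\lambda\mathbb E_t[X]+\lambda^2\mathbb E_t[X^2]\big)\le\exp\Big(-\lambda\big(\tfrac12\beta\varepsilon-\tfrac{17}4\beta\tau\big)\Big).$$
By Ville's inequality, with probability at least $1-\delta/2$,
$$\frac12\sum_{t\le T}\beta_t\varepsilon_t\le\sum_{t\le T}X_t+\frac{17}4\sum_{t\le T}\beta_t\tau_t+50B^2\ell .$$
By (8), $\sum_t\beta_t\tau_t=(2B^2/H)\sum_tw_t^2\le4B^2$. Since $\ell\ge1$, it follows that $\sum_t\beta_t\varepsilon_t\le136B^2\ell$. Dividing by $B\sqrt{\alpha/H}$ gives the claim. ∎

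**Proof of Theorem 4.**

*Part (i).* Let $\rho:=\min\{1/6,\sqrt{\log N/(48\alpha T)}\}$. For $\sigma\in\{-1,0,1\}$, let $P_\sigma$ give the points $0,\frac12,1$ the masses
$$1-\alpha-2\sigma\alpha\rho,\qquad\frac\alpha2+3\sigma\alpha\rho,\qquad\frac\alpha2-\sigma\alpha\rho .$$
The point $\frac12$ is a quantile of $P_1$, and $0$ is a quantile of $P_0$ and of $P_{-1}$. By (1), both $P_1$ and $P_{-1}$ have CVaR $\frac34-\frac\rho2$, while their average $P_0$ has CVaR $\frac34$. Also,
$$\chi^2(P_{\pm1}\|P_0)=\frac{4\alpha^2\rho^2}{1-\alpha}+18\alpha\rho^2+2\alpha\rho^2\le24\alpha\rho^2 .$$

We now use the soft-covering idea of Wyner (1975). Draw $\sigma^1,\dots,\sigma^N$ independently and uniformly from $\{\pm1\}^T$. Let $\Lambda_j$ be the likelihood ratio of $\bigotimes_tP_{\sigma^j_t}$ with respect to $P_0^{\otimes T}$, and let $\bar\Lambda:=\frac1N\sum_j\Lambda_j$. At each fixed cost sequence, the $\Lambda_j$ are independent with mean 1. Therefore
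$$\mathbb E_{\sigma}\,\mathbb E_{P_0^{\otimes T}}\big[(\bar\Lambda-1)^2\big]\le\frac{(1+24\alpha\rho^2)^T}N\le N^{-1/2}\le\frac14 .$$
Fix sign sequences for which the inner expectation is at most $1/4$. The uniform mixture of the $N$ product distributions is then within total variation distance $1/4$ of $P_0^{\otimes T}$.

Let $s_t=t$. For $b\in\{1,2\}$ and $j\le N$, environment $(b,j)$ gives action $b$ the distribution $P_{\sigma_t^j}$ and the other action the distribution $P_0$. Its CVaR function depends only on $b$.

In the reference environment where both actions have distribution $P_0$, some action $b$ is played at most $T/2$ times in expectation. By the total variation bound, in environment $(b,j)$ with $j$ uniform, it is played at most $3T/4$ times in expectation. So for some $j$ the expected regret is at least $\frac\rho2\cdot\frac T4$, which implies the claim.

*Part (ii).* In this part and the next, an action with prescribed risk $f\in[\frac14,\frac34]$ has a Bernoulli$(\alpha f)$ cost. Then $0$ is a quantile and the CVaR is $f$. Bounding the Kullback–Leibler divergence by $\chi^2$ gives
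$$\mathrm{KL}\big(\mathrm{Ber}(\alpha f)\,\|\,\mathrm{Ber}(\alpha f')\big)\le8\alpha(f-f')^2 .\tag{10}$$

Present each of $n$ contexts $T/n$ times. For $b\in\mathcal A^n$, let $f_b(s,a):=\frac12-\rho\mathbf 1\{a=b_s\}$, where $\rho:=\frac18\sqrt{nK/(\alpha T)}\le\frac18$.

Fix $s$ and the other coordinates of $b$. Let $N_a$ be the expected number of plays of $a$ at $s$ in the reference environment where all actions at $s$ have risk $\frac12$. By (10), the chain rule and Pinsker's inequality, the corresponding number when $b_s=a$ is at most $N_a+\frac Tn\cdot2\rho\sqrt{\alpha N_a}$. Since $\sum_aN_a=T/n$, its average over $a$ is at most
$$\frac Tn\Big(\frac1K+2\rho\sqrt{\frac{\alpha T}{nK}}\Big)\le\frac{3T}{4n}.$$
Summing over $s$, the expected regret for uniform $b$ is at least $\rho T/4=\frac1{32}\sqrt{nKT/\alpha}$.

*Part (iii).* Let $k:=d-1$, $\mathcal A:=\{\pm1\}^k$ and $\phi(a)=\psi(a):=(1,a/\sqrt k)/\sqrt2$. Let $\rho:=1/(8\sqrt{\alpha T})$, so that $\rho k\le\frac18$. For $b\in\{\pm1\}^k$, set $f_b(a):=\frac12-\rho\langle b,a\rangle$. This satisfies (5) with $u^*=0$ and $\theta^*=\sqrt2\,(\frac12,-\rho\sqrt k\,b)$, whose norm is at most 1.

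The regret equals $2\rho\sum_i\sum_t\mathbf 1\{a_{t,i}\ne b_i\}$. Flipping $b_i$ changes every risk by $2\rho$. By (10) and Pinsker's inequality, it changes the law of the history by at most $4\rho\sqrt{\alpha T}=\frac12$ in total variation. The expected numbers of errors in coordinate $i$ in the two environments therefore sum to at least $T/2$. For uniform $b$, the expected regret is at least $2\rho kT/4=\frac k{16}\sqrt{T/\alpha}$. ∎
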